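# Weak Regularity for Intersecting Communities using Two Extra Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkelshtein, Ceylan, Bronstein and Levie learn on a large graph by replacing it with an intersecting community graph (ICG), a linear combination of overlapping cliques. Their main theorem says that, for most ranks, every near-optimal ICG in Frobenius norm is close to the graph in cut metric. We give an elementary half-page proof, with the same constant and the same probability. The key observation is that two extra communities lower the squared Frobenius error by a fixed multiple of the squared cut error. The theorem then follows by telescoping. The printed statement needs three qualifications, each of which is implicit in its original proof. We show by counterexamples that none can be dropped.

## 1 Introduction

The cost of message passing on a graph grows with its number of edges. Finkelshtein et al. [1] avoid this cost by fitting an ICG to the graph with least squares, and then learning on the ICG. The least-squares error usually remains large. The method is justified by their semi-constructive weak regularity lemma [1, Theorem 3.1], according to which the error in *cut metric* is nevertheless small. In this paper we give a short proof of that theorem.

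**Context.** The proof in [1, Appendix B] has three stages. It first extends the Hilbert space regularity lemma of Lovász and Szegedy [3] to approximate minimizers, by a counting argument and a discriminant estimate. It then derives a theorem for graphon-signals, estimating the graphon and the signal separately. Lastly, it returns to finite graphs by rescaling the weights of the norms. We keep the classical principle of decreasing energy, but replace these stages by a single inequality about finite matrices. If $e_m$ is the optimal squared error at rank $m$, then every rank-$m$ ICG $G^*$ satisfies
$$\frac{E}{N^2}\,\|G-G^*\|_\square^2\;\le\;\|G-G^*\|_{\mathrm F}^2-e_{m+2}. \tag{1}$$
For minimizers, the right-hand side telescopes in $m$.

**Challenges and techniques.** Two choices make (1) hold with no loss in the constant.

*How to control all cuts with one clique?* We choose the clique on which the residual has the largest absolute sum *per node*. Twice any cut is a signed sum of four cliques. Their sizes add up to at most $2N$, so the two factors of $2$ cancel.

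*How to treat the graph and the signal together?* We give each its own new community, and compare rank $m$ with rank $m+2$. The two gains in squared error then add exactly.

**Contributions.**

- We prove the main theorem of [1] using only subtraction of means, a four-set identity, convexity of the square and Markov's inequality (Theorem 3.1, proved in Appendix A).
- The proof gives a slightly stronger bound, which covers all tolerances and all signals and needs no divisibility assumption.
- We show that the printed statement is false without the qualifications that we make explicit (Proposition 3.2).

## 2 A primer on graph-signals and their norms

**Graph-signals.** A *graph-signal* on $[N]=\{1,\dots,N\}$ is a pair $G=(A,S)$, where $A\in[0,1]^{N\times N}$ is symmetric and $S\in[0,1]^{N\times D}$. As in [1], we write
$$\deg(A)=\sum_{i,j}a_{i,j}^2,\qquad \|S\|_{\mathrm F}^2=\frac1N\sum_{i,j}s_{i,j}^2 .$$
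For an unweighted graph, $\deg(A)$ is the number of edges, counted as ordered pairs. The indicator vector of $U\subset[N]$ is $\mathbf 1_U$, and $\mathbf 1=\mathbf 1_{[N]}$.

**Frobenius norm and cut norm.** Fix a normalization $0<E\le N^2$ and weights $\alpha,\beta\ge0$ with $\alpha+\beta=1$ (see [1, Definition 2.1]). For $M\in\mathbb R^{N\times N}$ and $Z\in\mathbb R^{N\times D}$, set
$$\|(M,Z)\|_{\mathrm F}^2=\frac{\alpha}{E}\sum_{i,j}m_{i,j}^2+\frac{\beta}{N}\sum_{i,j}z_{i,j}^2,\qquad \|(M,Z)\|_\square=\alpha\|M\|_\square+\beta\|Z\|_\square,$$
where
$$\|M\|_\square=\frac1E\max_{U,V\subset[N]}\big|\mathbf 1_U^\top M\mathbf 1_V\big|,\qquad \|Z\|_\square=\frac1{DN}\sum_{j=1}^D\max_{T\subset[N]}\Big|\sum_{i\in T}z_{i,j}\Big|.$$

## 3 Approximation by intersecting communities

### 3.1 The ICG model

Let $\chi=\{\mathbf 1_U:U\subset[N]\}$. A *soft affiliation model* is any set $\mathcal Q$ with $\chi\subset\mathcal Q\subset\mathbb R^N$. The set $[\mathcal Q]_m$ of *rank-$m$ ICGs* consists of the pairs
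$$\sum_{k=1}^m\big(r_k\,q_kq_k^\top,\;q_kf_k^\top\big),\qquad q_k\in\mathcal Q,\quad r_k\in\mathbb R,\quad f_k\in\mathbb R^D.$$
Given $G$ and $\mathcal Q$, the optimal squared error at rank $m$ is
$$e_m=\inf_{Y\in[\mathcal Q]_m}\|G-Y\|_{\mathrm F}^2 .$$
Since coefficients may vanish, $\|G\|_{\mathrm F}^2\ge e_1\ge e_2\ge\dots\ge0$.

### 3.2 The semi-constructive weak regularity lemma

Part (ii) of the next theorem is the main theorem of [1]. Part (i) is the stronger bound that our proof gives.

**Theorem 3.1.** *Let $G=(A,S)$ be a graph-signal, $\mathcal Q$ a soft affiliation model, $K\in\mathbb N$ and $R\ge1$. Draw $m$ uniformly from $[K]$. With probability at least $1-1/R$, the following hold for every $G^*\in[\mathcal Q]_m$.*

*(i) If $\tau\geq 0$ and $\|G-G^*\|_{\mathrm F}^2\le(1+\tau)e_m$, then*
$$\|G-G^*\|_\square\le\frac N{\sqrt E}\,\|G\|_{\mathrm F}\sqrt{\frac{2R}K+\tau}. \tag{2}$$

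*(ii) Suppose that $E=\deg(A)$ and $\|S\|_{\mathrm F}\le1$. If either*

- *$\|G-G^*\|_{\mathrm F}\le(1+\delta)\sqrt{e_m}$ with $0<\delta\le1/4$, or*
- *$\|G-G^*\|_{\mathrm F}^2\le(1+\delta)e_m$ with any $\delta>0$,*

*then*
$$\|G-G^*\|_\square\le\frac{3N}{2\sqrt{\deg(A)}}\sqrt{\frac RK+\delta}. \tag{3}$$

The proof is in Appendix A, and depends on nothing but the definitions above. Unlike [1], we need neither that $K/R$ is an integer nor that the infimum $e_m$ is attained. Appendix B extends the argument to graphon-signals.

### 3.3 The scope of the theorem

**Comparison with the printed statement.** Part (ii) spells out three points that [1] leaves to its proof.

1. *The tolerance.* The printed hypothesis puts the factor $1+\delta$ on the error, whereas the proof of [1, Lemma B.3] puts it on the squared error. We cover the squared form for every $\delta$, and the printed form for $\delta\le1/4$. For larger $\delta$, part (i) applies with $\tau=2\delta+\delta^2$.
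2. *The signal.* The bound $\|S\|_{\mathrm F}\le1$ is used in [1, Appendix B.6], and is automatic for one channel. Part (i) applies to all signals.
3. *The normalization.* The printed statement normalizes the Frobenius norm by $E$ and the cut norm by $E'=\deg(A)$. Its proof takes $E=E'$, which is automatic for unweighted graphs. If instead $E'=\gamma E$ with $\gamma<1$, then changing the normalization multiplies the cut norm by at most $1/\gamma$, while $\|G\|_{\mathrm F}^2\le\alpha\gamma+\beta$. Part (i) then gives (3) with the extra factor $\sqrt{\alpha+\beta/\gamma}$.

**Necessity of the qualifications.** No proof can remove any of these three conditions. In particular, the threshold $1/4$ is exact.

**Proposition 3.2.** *Let $\mathcal Q=\chi$ and $R=2$. Relax Theorem 3.1(ii) in any one of the following ways:*

*(a) allow any one fixed $\delta>1/4$ in the unsquared hypothesis;*

*(b) drop the condition $\|S\|_{\mathrm F}\le1$;*

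*(c) for weighted graphs, normalize the Frobenius norm by the number of edges and the cut norm by $\deg(A)$.*

*Then there is an instance, with $K$ even, in which for every $m\in[K]$ some $G^*\in[\chi]_m$ satisfies the hypothesis and violates (3).*

The examples are given in Appendix C.

## 4 Related work

**The Weak Regularity Lemma.** Lowering the Frobenius error by subtracting a constant block goes back to Frieze and Kannan [2]. Comparing optimal errors at successive ranks is the idea of Lovász and Szegedy [3]. Bodwin and Vempala [5] and Bodwin and Le [6] give short proofs of regularity lemmas by projections and size-normalized cut norms, and [6] also projects on several blocks at once. Our subtraction of means is a projection of this kind. Ivan and Vladu [7] give a proof by subgradient descent. The arguments in [2, 5, 6, 7] build one particular approximation out of rectangles. Theorem 3.1 concerns every near-minimizer, built from cliques that the graph and the signal share.

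**Semi-constructive versions.** The statement about near-minimizers at a random rank is due to [1]. The closest later work we know is that of Kouchly et al. [4, Theorem 4.1], who prove an analogue for directed blocks and weighted norms. They adopt the squared hypothesis, and bound the cut error deterministically by the gap between ranks $m$ and $m+1$. Inequality (1) is a certificate of the same type. Their model contains all rectangles, so their theorem does not address the passage from cliques to cuts.

The bounds of both [1] and [4] are sums of a graph term and a signal term. In our setting, adding separate estimates costs a factor of up to $\sqrt2$. Under the printed hypothesis, this puts more than $4\delta$ under the square root, where (3) allows only $9\delta/4$. The second community avoids that loss.

**Cliques versus cuts.** The four-set identity (5) is standard in the study of quasirandom graphs and cut norms; see [8, 9]. The quantity $a$ in our proof is a matrix form of Thomason's jumbledness [10]. Using the two together also repairs two steps of [1]. The three-set identity used there holds only for disjoint sets. Moreover, the constant $3/2$ is obtained there from $\sqrt\alpha+\sqrt\beta\le\sqrt{\alpha+\beta}$, which fails when both weights are positive.

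## 5 Summary

We derived the semi-constructive weak regularity lemma from one inequality, obtained by adding two communities to an ICG. The argument takes place on the finite graph, and needs no graphons, abstract Hilbert space lemma or discriminant estimate. It shares two limitations with [1]: the guarantee is for most ranks rather than all, and it does not say how to find a near-minimizer.

## A Proof of the semi-constructive weak regularity lemma

We first prove inequality (1), and then average it over $m$.

**Lemma A.1.** *Inequality (1) holds for every $m\in\mathbb N$ and every $G^*\in[\mathcal Q]_m$.*

*Proof.* Write $G-G^*=(M,Z)$ and $M[W]=\mathbf 1_W^\top M\mathbf 1_W$. Choose nonempty sets $W,T\subset[N]$ and a channel $j$ that maximize
$$a=\frac{|M[W]|}{|W|}\qquad\text{and}\qquad b=\frac{\big|\sum_{i\in T}z_{i,j}\big|}{\sqrt{|T|}} .$$
If $n$ numbers have sum $s$, subtracting their mean lowers their sum of squares by $s^2/n$. Do this to the entries of $M$ on $W\times W$, and to the entries of $Z$ on $T\times\{j\}$. This adds to $G^*$ two communities, of the forms $(r\mathbf 1_W\mathbf 1_W^\top,0)$ and $(0,\mathbf 1_Tf^\top)$. Hence
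$$\frac{\alpha a^2}{E}+\frac{\beta b^2}{N}\le\|G-G^*\|_{\mathrm F}^2-e_{m+2}. \tag{4}$$

Since $M$ is symmetric, all $U,V\subset[N]$ satisfy
$$2\,\mathbf 1_U^\top M\mathbf 1_V=M[U\cup V]+M[U\cap V]-M[U\setminus V]-M[V\setminus U], \tag{5}$$
as one sees by expanding both sides over the last three sets, which partition $U\cup V$. The four sizes add up to $2|U\cup V|\le2N$, so $\|M\|_\square\le aN/E$. The choice of $b$ gives $\|Z\|_\square\le b/\sqrt N$. By convexity of the square and $E\le N^2$,
$$\frac E{N^2}\|G-G^*\|_\square^2\le\frac E{N^2}\Big(\alpha\frac{a^2N^2}{E^2}+\beta\frac{b^2}N\Big)\le\frac{\alpha a^2}{E}+\frac{\beta b^2}{N}.$$
Together with (4), this is (1). ∎

*Proof of Theorem 3.1.* The gaps $e_m-e_{m+2}$ are nonnegative, and their sum over $m\in[K]$ telescopes to at most $e_1+e_2\le2\|G\|_{\mathrm F}^2$. By Markov's inequality, $e_m-e_{m+2}\le\frac{2R}K\|G\|_{\mathrm F}^2$ with probability at least $1-1/R$. For such an $m$ and any $G^*$ as in (i), Lemma A.1 gives
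$$\frac E{N^2}\|G-G^*\|_\square^2\le(e_m-e_{m+2})+\tau e_m\le\Big(\frac{2R}K+\tau\Big)\|G\|_{\mathrm F}^2,$$
which is (2).

In (ii), we have $\|G\|_{\mathrm F}^2=\alpha+\beta\|S\|_{\mathrm F}^2\le1$. Either hypothesis allows $\tau=\frac94\delta$, because $(1+\delta)^2\le1+\frac94\delta$ for $\delta\le\frac14$. Since $2\le\frac94$, (2) implies (3). ∎

## B Extension to graphon-signals

This appendix and the next are not needed for Theorem 3.1.

Let $G$ be a graphon-signal, that is, a symmetric measurable function $[0,1]^2\to[0,1]$ together with a measurable signal $[0,1]\to[0,1]^D$. Let $\mathcal Q$ be a set of bounded measurable functions that contains all indicators. For arbitrary weights $\alpha,\beta\geq0$, put
$$\|(M,z)\|_{\mathrm F}^2=\alpha\iint M^2+\beta\sum_j\int z_j^2,$$
$$\|(M,z)\|_\square=\alpha\sup_{U,V}\Big|\iint_{U\times V}M\Big|+\frac\beta D\sum_j\sup_T\Big|\int_Tz_j\Big|,$$
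and define $[\mathcal Q]_m$ and $e_m$ as before.

**Proposition B.1.** *For $m$ uniform in $[K]$, with probability at least $1-1/R$, every $G^*\in[\mathcal Q]_m$ with $\|G-G^*\|_{\mathrm F}^2\le(1+\delta)e_m$ satisfies*
$$\|G-G^*\|_\square\le(\sqrt\alpha+\sqrt\beta)\,\|G\|_{\mathrm F}\sqrt{\frac RK+\delta}.$$

This is the squared-error form of [1, Theorem B.1], with $\sqrt\alpha$ in place of $\frac32\sqrt\alpha$.

*Proof.* Write $G-G^*=(M,z)$ and $\Delta=\|G-G^*\|_{\mathrm F}^2-e_{m+1}$, and let $|\cdot|$ denote the measure of a set. Subtracting one mean at a time gives, for all measurable $W,T$ and all $j$,
$$\alpha\Big(\iint_{W\times W}M\Big)^2\le\Delta|W|^2,\qquad\beta\Big(\int_Tz_j\Big)^2\le\Delta|T|.$$
Identity (5) also holds for integrals, so $\|G-G^*\|_\square\le(\sqrt\alpha+\sqrt\beta)\sqrt\Delta$. The gaps $e_m-e_{m+1}$ are nonnegative and sum to at most $\|G\|_{\mathrm F}^2$. Markov's inequality therefore gives $\Delta\le(R/K+\delta)\|G\|_{\mathrm F}^2$ with the stated probability. ∎

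## C Proof of Proposition 3.2

The set $[\chi]_m$ is a finite union of linear subspaces, so all minima below are attained.

**(a) Large tolerance.** Since $\delta>1/4$, there is $t>0$ with $\frac94\delta<t^2<2\delta+\delta^2$. Choose an even $K$ with $\frac94(2/K+\delta)<t^2$. Let $\alpha=1$, $\beta=0$ and $S=0$, and let $A$ be a perfect matching on $N$ nodes, so that $E=N$.

The matrix $A$ is orthogonal, and $A-C$ agrees with $A$ on the kernel of $C$. If $C$ has rank at most $K$, the squared entries of $A-C$ therefore sum to at least $N-K$. Thus $e_m\ge1-K/N$ for all $m\in[K]$.

The ICG $G^*=(-tN^{-1/2}\mathbf 1\mathbf 1^\top,0)$ lies in every $[\chi]_m$. For large $N$,
$$\|G-G^*\|_{\mathrm F}^2=1+\frac{2t}{\sqrt N}+t^2\le(1+\delta)^2\Big(1-\frac KN\Big)\le(1+\delta)^2e_m.$$
Taking $U=V=[N]$ gives $\|G-G^*\|_\square\ge t\sqrt N$. This exceeds the right-hand side of (3), which is $\frac32\sqrt N\sqrt{2/K+\delta}$.

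**(b) Many channels.** Let $\alpha=\beta=1/2$, $N=2K$ and $A=\mathbf 1\mathbf 1^\top$, so that $E=N^2$. Let the columns of $S$ be all $2^N$ vectors in $\{0,1\}^N$, and let $G^*$ be an exact minimizer in $[\chi]_m$.

The features $f_k$ are unconstrained, so the signal residual is $\Pi S$, where $\Pi$ projects on the orthogonal complement of the $m$ affiliation vectors. In particular, $\operatorname{Tr}\Pi\ge N/2$. Testing each column $\Pi s$ on the support of $s$ gives
$$\|\Pi S\|_\square\ge\frac1{N2^N}\sum_{s\in\{0,1\}^N}s^\top\Pi s=\frac{\operatorname{Tr}\Pi+\mathbf 1^\top\Pi\mathbf 1}{4N}\ge\frac18 .$$
Hence $\|G-G^*\|_\square\ge1/16$. With $\delta=1/K$, the right-hand side of (3) tends to zero as $K$ grows.

**(c) Different normalizations.** Fix $\delta>0$ and an even $K$, and let $\alpha=\beta=1/2$. Fix a one-channel signal $S$ with more than $2^K$ distinct values. Let $P_m$ be a best approximation of $S$ by a linear combination of $m$ indicators of nonempty sets, and let $U$ be one of these sets. As $P_m$ takes at most $2^m$ values, the errors $\sigma_m=\|S-P_m\|_{\mathrm F}$ satisfy $\sigma_m\ge\sigma_K>0$ for $m\in[K]$.

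Put $t=\sigma_K\sqrt\delta/2$ and $A=\varepsilon\mathbf 1\mathbf 1^\top$, with $0<\varepsilon\le\min(t,1)$. This graph has $N^2$ edges, and $\deg(A)=\varepsilon^2N^2$. Since $e_m\ge\sigma_m^2/2$, the ICG $G^*=(-t\mathbf 1_U\mathbf 1_U^\top,P_m)\in[\chi]_m$ satisfies
$$\|G-G^*\|_{\mathrm F}^2\le\tfrac12(2t)^2+\tfrac12\sigma_m^2\le(1+\delta)e_m .$$
Its cut error, normalized by $\deg(A)$, is at least $t/(2\varepsilon^2N^2)$. The right-hand side of (3) is $\frac3{2\varepsilon}\sqrt{2/K+\delta}$, which is smaller once $\varepsilon$ is small enough. ∎
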